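\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\T}{^{\top}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Principal support vector machines with nonconvex loss:\\ sharp curvature thresholds for unbiasedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear principal support vector machine is unbiased for sufficient dimension reduction when its loss is convex and the predictor satisfies the linearity condition. We determine how far convexity can be relaxed. A loss has index at most $\kappa$ if adding $\kappa s^2$ makes it convex in the score $s$. For every predictor with a finite, nonsingular covariance matrix, we find the best constant, over all responses and all losses of index at most $\kappa$, in a quadratic lower bound on the cost of leaving a dimension reduction subspace in a given direction. Global minimizers are unbiased if this constant is positive in every direction, and can all be biased if it is negative in one. Under linearity, and for finite $\kappa$, a second constant governs local minimizers; we prove it sharp for elliptical predictors and in codimension one. Both constants have closed forms for normal scale mixtures with all moments finite. For such predictors the enlarged class of losses can recover symmetric regressions on which every convex loss returns zero. For sufficiently regular margin losses, in fixed dimension and with four moments, a uniformly positive constant puts the sample normal vector within $O_P(n^{-1/2})$ of the subspace.
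\end{abstract}

\section{Introduction}

A regression with many predictors is easier to fit and to display once the predictors are replaced by a few linear combinations that carry the same information. Let $X$ be a random vector in $\R^p$ with nonsingular covariance matrix $\Sigma$, and let $Y$ be a response. Sufficient dimension reduction [Li (1991), Cook (1998)] looks for a subspace $\cS$ with
\begin{equation}\label{eq:sdr}
Y\indep X\mid P_{\cS}X,
\end{equation}
where $P_{\cS}$ is the orthogonal projection. The smallest such subspace, when there is one, is the central subspace $\cS_{Y|X}$.

The principal support vector machine (PSVM) of Li, Artemiou and Li (2011) obtains directions in $\cS_{Y|X}$ by minimizing
\begin{equation}\label{eq:L}
L(\psi,t)=\psi\T\Sigma\psi+E\,\ell\{Y,\psi\T(X-EX)-t\}
\end{equation}
with the hinge loss $\ell(y,s)=\lambda(1-\tilde ys)^+$. Here $\lambda>0$ is a cost and $\tilde y\in\{-1,0,1\}$ is a label obtained by slicing the response. Their Theorem 1 says that every minimizer is unbiased, meaning that $\psi\in\cS_{Y|X}$, provided $E(X\mid P_{\cS}X)$ is linear for $\cS=\cS_{Y|X}$. They note that any convex function may replace the hinge. The argument descends from Li and Duan (1989).

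This theorem has produced a family of principal machines, based on the $L_q$ hinge loss [Artemiou and Dong (2016)], the weighted hinge loss [Shin et al.\ (2017)], the logistic loss [Shin and Artemiou (2017)] and the check loss [Wang, Shin and Wu (2018)]. Convexity is the common requirement in the unified accounts of Shin and Shin (2024) and Shin, Shin and Artemiou (2024). It excludes the bounded losses used to make classifiers resistant to outliers [Shen et al.\ (2003), Wu and Liu (2007)]. It also forces $\psi=0$ when the regression is symmetric about the center of $X$.

The results we know for nonconvex criteria ask much more of the predictor. Li and Duan (1989) already consider giving up convexity in return for stronger distributional assumptions. For normal inputs, Mousavi-Hosseini et al.\ (2022) show that gradient methods drive the first layer of a network toward $\cS$ when the weight decay exceeds a curvature bound. Chen et al.\ (2023) locate the global minimizers of a kernel criterion when the irrelevant part of $X$ is independent noise, and Ruan, Liu and Jordan (2025) treat stationary points when the irrelevant variables are normal.

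In this paper we keep the objective \eqref{eq:L}, let the predictor be arbitrary, and ask how much negative curvature the loss may have. Theorem~\ref{th:global} answers this for global minimizers, with a matching converse. It contains the theorem of Li, Artemiou and Li as the case of zero curvature. Theorem~\ref{th:local} gives a criterion for local minimizers under linearity, with a converse for elliptical predictors and for subspaces of codimension one. The two answers differ. For example, let $X$ be a normal scale mixture whose variance is gamma distributed with shape $k$, and let $d=\dim\cS$. In the units defined below, the global threshold is $\max(1,2k/d)$ and the local threshold is $\max\{1,2k/(d+1)\}$. Throughout, sharpness refers to the worst case over responses and over losses $\ell(y,s)$ of a given curvature. A particular loss may remain unbiased beyond the threshold.

Section~\ref{sec:idea} explains the idea. Sections~\ref{sec:global} and~\ref{sec:local} treat global and local minimizers. Section~\ref{sec:ell} evaluates the thresholds for elliptical predictors and shows what nonconvexity gains. Section~\ref{sec:asy} studies the sample estimator, and Section~\ref{sec:disc} discusses limitations. The proofs are collected in the Appendix.

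\section{Nonconvex principal machines: The basic idea}\label{sec:idea}

The problem is affine equivariant, so we assume $EX=0$ and $\Sigma=I_p$. Fix a subspace $\cS$ of dimension $d$, with $1\le d<p$, and identify it with $\R^d$ through an orthonormal basis. Let $U=P_{\cS}X$. The letter $b$ always denotes a unit vector orthogonal to $\cS$, and $W=b\T X$. Every $\psi\notin\cS$ can be written as $a+\sigma b$ with $a\in\cS$ and $\sigma>0$, and its score is
\[
\psi\T X-t=a\T U+\sigma W-t.
\]
A \emph{response} is a random element $Y$ of a standard Borel space that satisfies \eqref{eq:sdr}. Our positive results give unbiasedness on taking $\cS=\cS_{Y|X}$. Our counterexamples have $\psi\notin\cS$, and so $\psi$ also lies outside the central subspace of the constructed response.

A \emph{loss} is a measurable function $\ell(y,s)$ with values in $[0,\infty)$; the cost is absorbed into it. Minimizers of $L$, global or local, are understood to have finite value.

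\begin{definition}
The \emph{index} of $\ell$ is the smallest $\kappa\ge0$ such that $s\mapsto\ell(y,s)+\kappa s^2$ is convex for every $y$. It is $\infty$ if there is no such number.
\end{definition}

Convex losses have index 0. The bounded loss $\lambda\{1-\tanh(\tilde ys)\}$ has index $2\lambda/(3\sqrt3)$, and the truncated hinge loss has index $\infty$.

There are two familiar ways to remove the term $\sigma W$ from the score. If $E(W\mid U)=0$, Jensen's inequality deletes it. The penalty then falls by $\sigma^2$ and the expected loss rises by at most $\kappa\sigma^2$, which is a gain when $\kappa<1$. If instead $W$ is independent of $U$, then $\sigma W$ acts as a random intercept, and some fixed intercept does at least as well, whatever the loss. This second device appears, for instance, in the study of halfspaces under normal marginals [Diakonikolas et al.\ (2021)].

We combine the two, and allow the slope to be random along with the intercept. A random affine function of $U$ imitates as much of $W$ as it can, and Jensen's inequality is applied only to the rest. The main point of the next section is that nothing better is possible.

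\section{Unbiasedness of global minimizers}\label{sec:global}

For integrable random variables, or their laws, write $V\cx V'$ if $Ef(V)\le Ef(V')$ for all convex $f$.

\begin{definition}
A random pair $(A,B)\in\R^d\times\R$, independent of $(X,Y)$, is \emph{admissible} for $b$ if
\[
A\T u+B\ \cx\ \mathrm{Law}(W\mid U=u)\qquad\text{for $P_U$-almost every $u$.}
\]
For such a pair put $\alpha=E\|A\|^2$, $\beta=EB^2$ and $\gamma=1-\alpha-\beta$.
\end{definition}

Since $\alpha+\beta=E(A\T U+B)^2\le EW^2=1$, the three numbers are nonnegative. They divide the variance of $W$ among the random slope, the random intercept and a remainder. Define
\begin{equation}\label{eq:G}
G_b(\kappa)=\sup\{\beta-(\kappa-1)\gamma\}\quad(\kappa<\infty),\qquad
G_b(\infty)=\sup\{\beta:\gamma=0\},
\end{equation}
where the suprema run over admissible pairs and $\sup\emptyset=-\infty$. The function $G_b$ is nonincreasing and depends only on the law of $(U,W)$. Let $L_{\cS}$ be the infimum of $L$ over $\cS\times\R$.

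\begin{theorem}\label{th:global}
Let $X$ have mean $0$ and covariance $I_p$, and let $\kappa\in[0,\infty]$.
\begin{enumerate}
\item If $G_b(\kappa)>-\infty$, then for every response and every loss of index at most $\kappa$,
\begin{equation}\label{eq:growth}
L(a+\sigma b,t)\ge L_{\cS}+G_b(\kappa)\sigma^2\qquad(a\in\cS,\ \sigma>0,\ t\in\R).
\end{equation}
In particular, if $G_b(\kappa)>0$ for all $b$, every minimizer $(\psi^*,t^*)$ of $L$ has $\psi^*\in\cS$.
\item For every real $g>G_b(\kappa)$ there are a response with finitely many values and a loss of index at most $\kappa$ such that $L$ has a minimizer and $L(b,0)<L_{\cS}+g$. In particular, if $G_b(\kappa)<0$ for some $b$, they can be chosen so that no minimizer has $\psi^*\in\cS$.
\end{enumerate}
\end{theorem}

Thus the constant in \eqref{eq:growth} is the best possible for each predictor and each direction. Moreover, $\inf L=L_{\cS}$ holds for all responses and all losses of index at most $\kappa$ if and only if $G_b(\kappa)\ge0$ for all $b$.

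In our standardization the linearity condition says that $E(W\mid U)=0$ for all $b$. Equivalently, the pair $(0,0)$ is always admissible.

\begin{corollary}\label{cor:lin}
Under the linearity condition, $G_b(\kappa)\ge1-\kappa$, so every minimizer is unbiased for every loss of index less than $1$. If the linearity condition fails, there are a response and a convex loss for which minimizers exist and all have $\psi^*\notin\cS$.
\end{corollary}

The case $\kappa=0$ of the first statement is the theorem of Li, Artemiou and Li (2011). We shall see that the bound 1 cannot be raised under linearity alone, but that many predictors allow more.

\section{Unbiasedness of local minimizers}\label{sec:local}

A numerical method applied to a nonconvex objective may stop at a local minimizer. To control such points we replace admissible pairs by an infinitesimal version. Assume the linearity condition, let $P_b$ be the law of $(U,W)$, and define
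\[
M_b(du,dw)=E\{W I(W>w)\mid U=u\}\,dw\,P_U(du).
\]
This probability measure is the zero bias transform of Goldstein and Reinert (1997), applied conditionally on $U$. Its density with respect to $P_b$, when there is one, is the conditional Stein kernel of $W$.

Let $\mathcal Q_b$ be the set of polynomials $Q(u,w)$ of degree at most two that are nonnegative on $\R^{d+1}$ and satisfy $Q\,dP_b\le dM_b$. It contains $0$, and each of its members has $EQ(U,W)\le1$. Define
\begin{equation}\label{eq:H}
H_b(\kappa)=\sup_{Q\in\mathcal Q_b}\bigl[Q(0,0)-(\kappa-1)\{1-EQ(U,W)\}\bigr].
\end{equation}
This is a convex optimization problem in finitely many variables, and $H_b(\kappa)\ge1-\kappa$.

\begin{theorem}\label{th:local}
Let $X$ have mean $0$ and covariance $I_p$ and satisfy the linearity condition. Let $0\le\kappa<\infty$.
\begin{enumerate}
\item If $H_b(\kappa)>0$ for all $b$, then for every response and every loss of index at most $\kappa$, every local minimizer of $L$ has $\psi\in\cS$.
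\item If $H_b(\kappa)<0$, then for the response $Y=U$ there is a loss of index at most $\kappa$ such that the restriction of $L$ to $(\cS+\R b)\times\R$ has a local minimizer with $\psi\notin\cS$. If $X$ is elliptical, or if $p=d+1$, this point is a local minimizer of $L$ itself.
\end{enumerate}
\end{theorem}

The theorem does not require a differentiable loss or a density for $X$.

The two criteria can be far apart. Let $p=d+1$ and let $W$ be a symmetric random sign independent of $U$. Taking $A=0$ and $B$ distributed as $W$ gives $G_b\equiv1$, so global minimizers are unbiased for every loss. But $P_b$ and $M_b$ are mutually singular, so $\mathcal Q_b=\{0\}$ and $H_b(\kappa)=1-\kappa$. Biased local minimizers therefore appear as soon as $\kappa>1$.

\section{Elliptical predictors}\label{sec:ell}

\subsection{Explicit thresholds}

A standardized elliptical predictor is spherical and satisfies the linearity condition. The functions $G_b$ and $H_b$ then do not depend on $b$.

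\begin{theorem}\label{th:ell}
Let $X$ be spherical with covariance $I_p$ and all moments finite, and let $0\le\kappa<\infty$.
\begin{enumerate}
\item Let $C_*$ be the greatest convex minorant of $r\mapsto\essinf E\{(W-r)^+\mid U\}$. Then
\[
G_b(\kappa)=1-\kappa(1-\beta_*),\qquad \beta_*=2\int_{\R}\{C_*(r)-(-r)^+\}\,dr.
\]
\item If $(U,W)$ has density $f(\|u\|^2+w^2)$, then
\[
H_b(\kappa)=1-\kappa(1-\tau_*),\qquad
\tau_*=\essinf_{x>0:\,f(x)>0}\ \frac1{2f(x)}\int_x^\infty f(y)\,dy.
\]
\item Suppose $X=\Theta^{1/2}\xi$, where $\xi\sim N(0,I_p)$ is independent of $\Theta>0$. Put
\[
v_j=\frac{E\,\Theta^{1-j/2}}{E\,\Theta^{-j/2}},
\]
with $v_j=0$ if the denominator is infinite. Then $\beta_*=v_d$ and $\tau_*=v_{d+1}$.
\end{enumerate}
\end{theorem}

For these normal scale mixtures the thresholds are therefore
\begin{equation}\label{eq:thr}
\kappa_{\mathrm{global}}=\frac1{1-v_d},\qquad
\kappa_{\mathrm{local}}=\frac1{1-v_{d+1}}.
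\end{equation}
Below a threshold all minimizers of the corresponding kind are unbiased, and above it there is a counterexample.

For gamma mixing with shape $k$ we have $v_j=\{1-j/(2k)\}^+$, which gives the values in the Introduction. For the contaminated normal law $0.9N(0,I_p)+0.1N(0,9I_p)$ with $d=1$, the thresholds are $7/2$ and $41/16$. With the loss $\lambda\{1-\tanh(\tilde ys)\}$, global minimizers are then unbiased for $\lambda\le9$ and local minimizers for $\lambda\le6.6$. Corollary~\ref{cor:lin} alone would stop just below $\lambda=2.6$.

For the uniform law on a ball, $E(W^2\mid U)$ has essential infimum zero, so $\beta_*=0$. Hence the bound 1 in Corollary~\ref{cor:lin} cannot be raised, even for elliptical predictors.

The moment assumption forces $A=0$, and it cannot be dropped. For the standardized Student law with $\nu>2$ degrees of freedom, $W$ given $U=u$ is distributed as $(\nu-2+\|u\|^2)^{1/2}\xi_0/\chi_{\nu+d}$. This is the law of $A\T u+B$ for
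\[
(A,B)=(\xi_1,\ldots,\xi_d,\sqrt{\nu-2}\,\xi_0)/\chi_{\nu+d},
\]
where the $\xi_i$ are standard normal and all variables are independent. So $\gamma=0<\beta$, and $G_b$ is positive everywhere.

\subsection{What nonconvexity gains}

For index below 1 the objective is still convex in $\psi$, and the machine is as blind to symmetric regressions as PSVM. Above 1 this changes. Let $J$ be a slice with $P(Y\in J)>0$, let $\kappa>1$, and consider
\begin{equation}\label{eq:slab}
\ell(y,s)=\kappa\left\{\frac{I(y\in J)}{P(Y\in J)}\,s^2+(1-s^2)^+\right\}.
\end{equation}
This loss has index at most $\kappa$. It favors a hyperplane that is close to the slice and far from the bulk of the data, in the spirit of the proximal classifiers of Mangasarian and Wild (2006).

\begin{proposition}\label{pr:sym}
Let $X$ have mean $0$ and covariance $I_p$.
\begin{enumerate}
\item If $(X,Y)$ and $(-X,Y)$ have the same law, then for any loss of index less than $1$ every minimizer has $\psi=0$.
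\item For the loss \eqref{eq:slab}, minimizers exist. If $\var(X\mid Y\in J)$ has an eigenvalue smaller than $1-1/\kappa$, they all have $\psi\ne0$.
\item If $X$ is as in part 3 of Theorem~\ref{th:ell} and $\kappa>\kappa_{\mathrm{global}}$, there is a binary response for which all minimizers under \eqref{eq:slab} have $\psi\notin\cS$.
\end{enumerate}
\end{proposition}

To illustrate, take a mixture as in Theorem~\ref{th:ell} with $v_d>0$, and let $Y=\|U\|$. Every convex machine returns zero. Now choose $1<\kappa<\kappa_{\mathrm{global}}$ and $J=[0,\delta]$ with $0<\delta^2<1-1/\kappa$. The minimizing vectors under \eqref{eq:slab} are nonzero by Proposition~\ref{pr:sym} and lie in $\cS$ by Theorem~\ref{th:global}. They form a set invariant under orthogonal maps of $\cS$, so they span $\cS$. No constant conditional variance assumption is needed. Part 3 shows that this one family of losses already attains the global threshold in \eqref{eq:thr}.

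\section{Asymptotic analysis}\label{sec:asy}

We return to margin losses $\ell(y,s)=\lambda\varphi(\tilde ys)$, with a fixed rule for the labels $\tilde y\in\{-1,0,1\}$. Given $n$ independent copies of $(X,Y)$, let $E_n$ denote the sample mean and $\hat\Sigma$ the sample covariance matrix, and put
\[
L_n(\psi,t)=\psi\T\hat\Sigma\psi+\lambda E_n\varphi\{\tilde Y(\psi\T X-t)\}.
\]
Centering at the sample mean only reparametrizes $t$. The standardization of $X$ is needed only for the analysis, since the conditions below are unaffected by a fixed affine change of coordinates.

\begin{theorem}\label{th:rate}
Let $p$ be fixed and $E\|X\|^4<\infty$. Let $\varphi\ge0$ be Lipschitz, with a derivative of bounded variation on $\R$, and let the loss have index at most $\kappa$. Then $\dist(\hat\psi,\cS)=O_P(n^{-1/2})$ in each of the following cases.
\begin{enumerate}
\item We have $\inf_bG_b(\kappa)>0$ and $L_n(\hat\psi,\hat t)\le\inf L_n+O_P(n^{-1})$.
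\item The linearity condition holds, $\kappa<\infty$, $\inf_bH_b(\kappa)>0$, $\varphi$ has a continuous second derivative of bounded variation on $\R$, and
\[
\|\nabla L_n(\hat\psi,\hat t)\|=O_P(n^{-1/2}),\qquad
\nabla^2L_n(\hat\psi,\hat t)\succeq-o_P(1)I.
\]
\end{enumerate}
\end{theorem}

The population minimizer need not be unique, its Hessian need not be nonsingular, and $\hat\psi$ need not converge. For the hinge loss, part 1 needs only linearity and four moments. It thus gives the rate of approach to $\cS$ without the density conditions that Li, Artemiou and Li (2011) use to obtain asymptotic normality. Part 2 does not require global optimization.

As in PSVM, the vectors $\hat\psi_r$ from a fixed number of slicings can be combined in $\hat\Gamma=\sum_r\hat\psi_r\hat\psi_r\T$. The proof shows that $\hat\psi_r=O_P(1)$, so $(I-P_{\cS})\hat\Gamma=O_P(n^{-1/2})$. If the $d$th eigenvalue of $\hat\Gamma$ is bounded away from zero in probability, its leading $d$ eigenvectors therefore estimate $\cS$ at rate $n^{-1/2}$.

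\section{Further discussion}\label{sec:disc}

By Corollary~\ref{cor:lin}, linearity cannot be removed from an unbiasedness theorem that covers all responses and all convex losses in \eqref{eq:L}. Methods that avoid it, such as those of Xia et al.\ (2002) and Li and Dong (2009), use other criteria. Convexity can be relaxed, by an amount that \eqref{eq:G} determines from the predictor and the subspace.

We have not decided whether biased and unbiased minimizers can tie when $G_b(\kappa)=0$, or what happens when $H_b(\kappa)=0$. In Theorem~\ref{th:ell} each of these cases concerns at most one value of $\kappa$. For nonelliptical predictors with $p>d+1$, the criterion of Theorem~\ref{th:local} is sufficient but may not be necessary, since a point may be improved by moving in a second irrelevant direction. Finally, unbiasedness does not by itself imply that the normal vectors span the central subspace.

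\appendix
\section{Proofs}

We use three standard facts about integrable random variables; see Shaked and Shanthikumar (2007), Section 3.A, for background.
\begin{itemize}
\item[(O1)] $V\cx V'$ if and only if $E(V-r)^+\le E(V'-r)^+$ and $E(r-V)^+\le E(r-V')^+$ for all rational $r$. The means are then equal. If the means are known to be equal, the first family of inequalities suffices.
\item[(O2)] If $EV=0$, then $EV^2=2\int\{E(V-r)^+-(-r)^+\}\,dr$. Consequently, two variables in convex order with the same finite variance have the same law.
\item[(O3)] A convex function $C$ with $C(r)-(-r)^+\to0$ as $|r|\to\infty$ equals $E(V-r)^+$ for a centered variable $V$, whose law is $C''$.
\end{itemize}

\subsection{Proofs of Theorem \ref{th:global} and Corollary \ref{cor:lin}}

\begin{proof}[Proof of part 1 of Theorem~\ref{th:global}]
Let $(A,B)$ be admissible. By (O1), $E(W\mid U)=(EA)\T U+EB$. Since $EW=0$ and $E(UW)=0$, it follows that
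\begin{equation}\label{eq:cent}
EA=0,\qquad EB=0,\qquad E(W\mid U)=0.
\end{equation}
Put $s_1=a\T U+\sigma W-t$ and $s_2=(a+\sigma A)\T U-(t-\sigma B)$. By \eqref{eq:sdr}, the law of $W$ given $(U,Y)$ is its law given $U$. Hence $s_2\cx s_1$ conditionally on $(U,Y)$. Also $Es_1^2-Es_2^2=\sigma^2\gamma$. For finite $\kappa$, applying the convex order to $\ell(Y,s)+\kappa s^2$ gives
\[
E\ell(Y,s_1)\ge E\ell(Y,s_2)-\kappa\sigma^2\gamma.
\]
For the penalty, $\|a+\sigma b\|^2=E\|a+\sigma A\|^2+\sigma^2(\beta+\gamma)$. Adding the two relations, we obtain
\begin{equation}\label{eq:mean}
L(a+\sigma b,t)\ge EL(a+\sigma A,t-\sigma B)+\sigma^2\{\beta-(\kappa-1)\gamma\}.
\end{equation}
If $\gamma=0$, the conditional laws of $s_1$ and $s_2$ agree by (O2). Then \eqref{eq:mean} holds for every loss, with last term $\sigma^2\beta$. The expectation on the right is at least $L_{\cS}$, and taking the supremum over admissible pairs proves \eqref{eq:growth}.
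\end{proof}

The converse is a separation argument of the kind used for the convex order by Strassen (1965). By the de la Vall\'ee-Poussin criterion, there is a convex increasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(x)/x\to\infty$ and $E\Phi(W^2)<\infty$. Put $h_0(u,s)=\Phi(s^2)$. Let $h_1,h_2,\ldots$ list the functions
\[
I(u\in F)(s-r)^+,\qquad I(u\in F)(r-s)^+,
\]
where $r$ is rational and $F$ belongs to a countable algebra generating the Borel sets of $\R^d$. For $\vartheta=(a,c)\in\R^{d+1}$ define
\[
\Delta_j(\vartheta)=Eh_j(U,a\T U+c)-Eh_j(U,W).
\]
For $j\ge1$ this function is continuous and grows at most linearly. The function $\Delta_0$ may take the value $+\infty$. It is finite at $0$, and Jensen's inequality gives
\begin{equation}\label{eq:super}
\Delta_0(\vartheta)\ge\Phi(\|\vartheta\|^2)-E\Phi(W^2).
\end{equation}
The law $\pi$ of any admissible pair satisfies $\int\Delta_j\,d\pi\le0$ for all $j\ge0$.

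\begin{lemma}\label{lem:compact}
Let $\pi_m$ be probability measures on $\R^{d+1}$ with $\limsup_m\int\Delta_j\,d\pi_m\le0$ for each $j\ge0$. Then a subsequence converges weakly, together with its second moments, to the law of an admissible pair.
\end{lemma}

\begin{proof}
By \eqref{eq:super}, after finitely many terms are dropped, the sequence is tight and $\|\vartheta\|^2$ is uniformly integrable. So a subsequence converges in the stated sense to the law $\pi$ of some $(A,B)$, and $\int\Delta_j\,d\pi\le0$ for $j\ge1$. These inequalities extend from the algebra to all Borel sets $F$ by the monotone class theorem. Hence, for $P_U$-almost every $u$, all the inequalities in (O1) hold between $A\T u+B$ and the law of $W$ given $U=u$.
\end{proof}

\begin{proof}[Proof of part 2 of Theorem~\ref{th:global}]
First let $\kappa<\infty$, and put
\[
q(\vartheta)=(\kappa-1)\|a\|^2+\kappa c^2-(\kappa-1).
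\]
An admissible law has $\int q\,d\pi=\beta-(\kappa-1)\gamma$. Let $\mathcal D=\{\Delta_0<\infty\}$, and let $K_m\subset\R^{m+2}$ be the convex hull of the vectors
\[
(g-q(\vartheta),\Delta_0(\vartheta),\ldots,\Delta_m(\vartheta)),\qquad\vartheta\in\mathcal D.
\]
Suppose $K_m$ met $(-\infty,1/m)^{m+2}$ for every $m\ge1$. There would then be finitely supported laws $\pi_m$ with $\int q\,d\pi_m>g-1/m$ and $\int\Delta_j\,d\pi_m<1/m$ for $j\le m$. Lemma~\ref{lem:compact} would give $G_b(\kappa)\ge g$, contrary to assumption.

So the two convex sets are disjoint for some $m$. Separating them gives nonnegative numbers $\omega,\omega_0,\ldots,\omega_m$, with sum one, such that
\[
\omega(g-q)+\sum_{j=0}^m\omega_j\Delta_j\ge1/m\qquad\text{on }\mathcal D.
\]
By \eqref{eq:super}, $g-q+\Delta_0$ is bounded below. Add a small positive multiple of it to the left side, and divide by the resulting coefficient of $g-q$. This yields $\rho_0>0$, $\rho_1,\ldots,\rho_m\ge0$ and $\delta>0$ with
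\begin{equation}\label{eq:sep}
\sum_{j=0}^m\rho_j\Delta_j(\vartheta)-q(\vartheta)\ge\delta-g.
\end{equation}
The inequality also holds off $\mathcal D$, where its left side is infinite.

Let $h=\sum_{j\le m}\rho_jh_j$. It depends on $u$ only through the cell containing $u$ in a finite partition. Let $Y$ be the cell containing $U$, and for $N>0$ define
\[
\ell(Y,s)=h(U,s)+\kappa(N-s^2)^+.
\]
This loss has index at most $\kappa$, because $(N-s^2)^++s^2=\max(N,s^2)$. From the identity $(N-s^2)^+=N-s^2+(s^2-N)^+$ we get
\begin{align*}
L(b,0)&=Eh(U,W)+1-\kappa+\kappa N+\kappa E(W^2-N)^+,\\
L(a,-c)&\ge Eh(U,a\T U+c)+(1-\kappa)\|a\|^2-\kappa c^2+\kappa N\qquad(a\in\cS).
\end{align*}
By \eqref{eq:sep}, $L_{\cS}-L(b,0)\ge\delta-g-\kappa E(W^2-N)^+$, which exceeds $-g$ for large $N$. Finally, $L$ is lower semicontinuous by Fatou's lemma, and $L(\psi,t)\ge\rho_0\Phi(\|\psi\|^2+t^2)$. So it has a minimizer.

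Now let $\kappa=\infty$. It is enough to show that $G_b(m)<g$ for some integer $m$. If not, there are admissible pairs with $\beta_m-(m-1)\gamma_m\ge g-1/m$. Since $\beta_m\le1$, we have $\gamma_m\to0$ and $\liminf\beta_m\ge g$. Lemma~\ref{lem:compact} then gives an admissible pair with $\gamma=0$ and $\beta\ge g$, contradicting $g>G_b(\infty)$.

The last assertion of the theorem is the case $g=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lin}]
Under linearity, the pair $(0,0)$ is admissible by Jensen's inequality, and it has $\gamma=1$. If $E(W\mid U)\ne0$ for some $b$, then by \eqref{eq:cent} no pair is admissible, so $G_b(0)=-\infty$. Apply Theorem~\ref{th:global}.
\end{proof}

\subsection{Proof of Theorem \ref{th:local}}

Fix $b$. Put $Z=(U\T,W,1)\T$, so that $EZZ\T=I_{d+2}$. Write $\theta=(a,\sigma,c)$ with $c=-t$, and let $D=\diag\{(\kappa-1)I_{d+1},\kappa\}$. With $h(y,s)=\ell(y,s)+\kappa s^2$, the restriction of $L$ to $(\cS+\R b)\times\R$ is
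\begin{equation}\label{eq:Lam}
\Lambda_h(\theta)=Eh(Y,\theta\T Z)-\theta\T D\theta.
\end{equation}
A nonnegative polynomial of degree at most two has the form $z\T Qz$, with $z=(u\T,w,1)\T$ and $Q$ positive semidefinite. We use the same letter for the polynomial and the matrix. Then $EQ(U,W)=\tr Q$, and the quantity maximized in \eqref{eq:H} is
\[
\eta(Q)=\tr(QD)-(\kappa-1).
\]

For a centered, square integrable $V$ we have $E\{VI(V>w)\}=-E\{VI(V\le w)\}\ge0$. Writing $f(V)-f(0)$ as an integral and using Fubini's theorem gives
\begin{equation}\label{eq:zb}
E\{Vf(V)\}=\int f'(w)\,E\{VI(V>w)\}\,dw
\end{equation}
whenever $f'$ is continuous and either bounded or nonnegative. In particular $M_b$ has total mass $EW^2=1$.

\begin{lemma}\label{lem:diff}
Let $h\ge0$ be twice continuously differentiable in $s$, with $0\le h''\le K$ for a constant $K$, and let $Eh(Y,0)<\infty$. Then $\Lambda_h$ is twice continuously differentiable, and for $Q\in\mathcal Q_b$ and $\sigma>0$,
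\begin{equation}\label{eq:diff}
\partial_\sigma\Lambda_h(\theta)\ge\sigma\bigl[\tr\{Q\nabla^2\Lambda_h(\theta)\}+2\eta(Q)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
The assumptions imply $(h')^2\le2Kh$, so we may differentiate twice under the expectation. Put
\[
k(u,w)=E\{h''(Y,a\T u+\sigma w+c)\mid U=u\}\ge0.
\]
Applying \eqref{eq:zb} conditionally on $(U,Y)$, and using \eqref{eq:sdr}, gives
\[
\partial_\sigma\Lambda_h=E\{Wh'(Y,\theta\T Z)\}-2(\kappa-1)\sigma
=\sigma\Bigl\{\int k\,dM_b-2(\kappa-1)\Bigr\}.
\]
Since $Q\in\mathcal Q_b$,
\[
\int k\,dM_b\ge\int kQ\,dP_b=E\{Z\T QZ\,h''(Y,\theta\T Z)\}
=\tr(Q\nabla^2\Lambda_h)+2\tr(QD).
\]
The two displays give \eqref{eq:diff}.
\end{proof}

\begin{proof}[Proof of part 1]
Suppose that $L$ has a local minimizer with $\psi\notin\cS$. For the corresponding $b$, the function $\Lambda_h$ has a local minimizer $\theta^*$ with $\sigma^*>0$. Choose $Q\in\mathcal Q_b$ with $\eta(Q)>0$. We reduce to Lemma~\ref{lem:diff} by the usual stability argument for viscosity solutions [Crandall, Ishii and Lions (1992)].

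Consider the Moreau envelope
\[
h_\varepsilon(y,s)=\inf_r\{h(y,r)+(s-r)^2/(2\varepsilon)\}.
\]
It is nonnegative and convex in $s$, its derivative is $\varepsilon^{-1}$-Lipschitz, and it increases to $h$ as $\varepsilon\downarrow0$. Taking $r=Z\T\theta^*$ shows that $Eh_\varepsilon(Y,0)<\infty$. Thus the functions $\Lambda_{h_\varepsilon}$ are finite and continuous, and they increase to $\Lambda_h$. Let $\tilde h_\varepsilon$ be the convolution of $h_\varepsilon$ in $s$ with the $N(0,\varepsilon^2)$ density. It satisfies the assumptions of Lemma~\ref{lem:diff}, and $h_\varepsilon\le\tilde h_\varepsilon\le h_\varepsilon+\varepsilon/2$.

Take a closed ball centered at $\theta^*$ on which $\theta^*$ minimizes $\Lambda_h$. Let $\theta_\varepsilon$ minimize $\Lambda_{\tilde h_\varepsilon}(\theta)+\|\theta-\theta^*\|^4$ on this ball. For $\varepsilon\le\varepsilon'$,
\[
\Lambda_{h_{\varepsilon'}}(\theta_\varepsilon)+\|\theta_\varepsilon-\theta^*\|^4\le\Lambda_h(\theta^*)+\varepsilon/2.
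\]
Let $\bar\theta$ be a limit point of $\theta_\varepsilon$ as $\varepsilon\to0$. Passing to this limit, and then letting $\varepsilon'\to0$, gives $\Lambda_h(\bar\theta)+\|\bar\theta-\theta^*\|^4\le\Lambda_h(\theta^*)$. Hence $\bar\theta=\theta^*$.

So $\theta_\varepsilon\to\theta^*$, and $\theta_\varepsilon$ is eventually an interior minimizer. It follows that $\nabla\Lambda_{\tilde h_\varepsilon}(\theta_\varepsilon)\to0$ and $\nabla^2\Lambda_{\tilde h_\varepsilon}(\theta_\varepsilon)\succeq-o(1)I$. In the limit, \eqref{eq:diff} gives $0\ge2\sigma^*\eta(Q)$, a contradiction.
\end{proof}

\begin{proof}[Proof of part 2]
We first claim that there is a bounded continuous $k\ge0$ on $\R^{d+1}$ with
\begin{equation}\label{eq:k}
E\{k(U,W)ZZ\T\}\succ D,\qquad\int k\,dM_b<\kappa-1.
\end{equation}
The pairs $(E\{k(U,W)ZZ\T\},\int k\,dM_b)$ form a convex cone in the product of the symmetric matrices and $\R$. If the claim fails, this cone misses the open convex set $\{(C,x):C\succ D,\ x<\kappa-1\}$. Then some nonzero linear functional $\tr(QC)-\omega x$ is nonpositive on the cone and nonnegative on the open set. The second property gives
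\[
Q\succeq0,\qquad\omega\ge0,\qquad\tr(QD)\ge\omega(\kappa-1).
\]
The first, applied to $k=1$, gives $\tr Q\le\omega$. So $\omega>0$, and we may take $\omega=1$. The first property now says that $\int kQ\,dP_b\le\int k\,dM_b$ for all bounded continuous $k\ge0$. Thus $Q\in\mathcal Q_b$ and $\eta(Q)\ge0$, contradicting $H_b(\kappa)<0$.

Add a positive constant to $k$ so that $\int k\,dM_b=\kappa-1$. The first inequality in \eqref{eq:k} is preserved. Let $Y=U$ and
\[
h(u,s)=2\int_0^s(s-r)k(u,r)\,dr+(e\T u+e_0)s,
\]
with $(e,e_0)\in\R^{d+1}$ to be chosen. The integral is nonnegative, and $h''=2k$. At $\theta_0=(0,1,0)$, identity \eqref{eq:zb} gives $\partial_\sigma\Lambda_h=0$, while
\[
\nabla^2\Lambda_h(\theta_0)=2[E\{k(U,W)ZZ\T\}-D]\succ0.
\]
The last term of $h$ contributes exactly $e\T a+e_0c$ to $\Lambda_h$. We choose $(e,e_0)$ to make the remaining partial derivatives vanish at $\theta_0$. Then $\theta_0$ is a strict local minimizer of $\Lambda_h$.

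It remains to make the loss nonnegative. Put
\[
\ell(u,s)=h(u,s)-\kappa s^2+(\kappa+1)\max(N,s^2)+\tfrac14(e\T u+e_0)^2.
\]
This function has index at most $\kappa$ and is at least $\{s+(e\T u+e_0)/2\}^2$. Its restricted objective differs from $\Lambda_h$ by a constant plus $(\kappa+1)E\{(\theta\T Z)^2-N\}^+$. The latter term is continuous and tends to zero uniformly on compact sets as $N\to\infty$. For large $N$ the restricted objective therefore has a local minimizer near $\theta_0$, with $\sigma>0$.

If $p=d+1$, the restriction is $L$ itself. If $X$ is spherical, $L(\psi,t)$ depends only on $(P_{\cS}\psi,\|\psi-P_{\cS}\psi\|,t)$. In both cases the point is a local minimizer of $L$.
\end{proof}

\subsection{Proofs of Theorem \ref{th:ell} and Proposition \ref{pr:sym}}

\begin{proof}[Proof of Theorem~\ref{th:ell}]
\emph{Part 1.} Put $R=\|U\|^2$. For every integer $m\ge0$,
\begin{equation}\label{eq:mom}
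E(W^2R^m)=\frac{ER^{m+1}}{d+2m}.
\end{equation}
Indeed, both integrands are homogeneous of degree $2m+2$ in $X$. The ratio of their expectations is thus the same for all spherical laws, and can be computed for the normal law.

An admissible pair satisfies $E(A\T u+B)^2\le E(W^2\mid U=u)$, and the right side is radial. Averaging over orthogonal maps of $u$ gives $\beta+(\alpha/d)R\le E(W^2\mid U)$. Multiplying by $R^m$ and using \eqref{eq:mom} gives $\alpha/d\le1/(d+2m)$ for all $m$. So $A=0$, and $\beta-(\kappa-1)\gamma=1-\kappa(1-\beta)$.

It remains to maximize $\beta$. The best $B$ is the greatest lower bound of the conditional laws in the convex order; for such lattice constructions see Kertz and R\"osler (2000). In detail, if $(0,B)$ is admissible, then $E(B-r)^+$ is a convex minorant of $\essinf E\{(W-r)^+\mid U\}$. It is therefore at most $C_*(r)$, and $\beta\le\beta_*$ by (O2). Conversely, $(-r)^+\le C_*(r)\le E(W-r)^+$. By (O3), $C_*(r)=E(B_*-r)^+$ for a centered $B_*$. The pair $(0,B_*)$ is admissible by (O1), and $EB_*^2=\beta_*$.

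\emph{Part 2.} With $x=\|u\|^2+w^2$, the measure $M_b$ has Lebesgue density
\[
\int_w^\infty r f(\|u\|^2+r^2)\,dr=\frac12\int_x^\infty f(y)\,dy.
\]
So $P_b$ and $M_b$ are both spherical. If $Q\in\mathcal Q_b$, its average over orthogonal maps of $\R^{d+1}$ is also in $\mathcal Q_b$. This average is $Q(0,0)+\rho x$, where $(d+1)\rho$ is the trace of the quadratic part of $Q$. By \eqref{eq:zb},
\[
\rho\,EW^{2m+2}\le\int w^{2m}\,dM_b=\frac{EW^{2m+2}}{2m+1}
\]
for all $m$, so $\rho=0$. Being nonnegative, $Q$ is then constant. The largest constant in $\mathcal Q_b$ is $\tau_*$, which proves the formula.

\emph{Part 3.} Given $j$ coordinates of $X$ with squared norm $x>0$, the law of $\Theta$ has density proportional to $\Theta^{-j/2}e^{-x/(2\Theta)}$ with respect to its marginal law. These laws have monotone likelihood ratio, so they increase stochastically with $x$. Their mean
\[
V_j(x)=\frac{E\{\Theta^{1-j/2}e^{-x/(2\Theta)}\}}{E\{\Theta^{-j/2}e^{-x/(2\Theta)}\}}
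\]
is therefore nondecreasing, and it is continuous. Moreover, $V_j(0+)=v_j$. If $E\Theta^{-j/2}<\infty$, this follows by monotone convergence. Otherwise the denominator tends to infinity, while for every $\varepsilon>0$ the numerator is at most $\varepsilon$ times the denominator plus $\varepsilon^{-j/2}E\Theta$. The limit is then zero.

The function $f(x)$ is proportional to the denominator of $V_{d+1}(x)$. Integrating it shows that the ratio in part 2 equals $V_{d+1}(x)$. Hence $\tau_*=v_{d+1}$.

Since $E(W^2\mid U)=V_d(R)$, we have $\beta_*\le v_d$. If $v_d>0$, let $\Theta_0$ have density proportional to $\Theta^{-d/2}$ with respect to the law of $\Theta$. It is stochastically smaller than $\Theta$ given $U=u$, for every $u\neq0$. The expectation of a convex function under a centered normal law increases with the variance. So if $B\sim N(0,\Theta_0)$ given $\Theta_0$, the pair $(0,B)$ is admissible and has $\beta=E\Theta_0=v_d$.
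\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sym}]
\emph{Part 1.} Let $\kappa<1$ be the index and $h(y,s)=\ell(y,s)+\kappa s^2$. For fixed $t$, the function
\[
L(\psi,t)=(1-\kappa)\|\psi\|^2+Eh(Y,\psi\T X-t)-\kappa t^2
\]
is even in $\psi$ and strictly convex where finite. It can be minimized only at $\psi=0$.

\emph{Part 2.} The objective is continuous and is at least $\|\psi\|^2+\kappa\{\psi\T E(X\mid Y\in J)-t\}^2$, so it has a minimizer. Also $L(0,t)=\kappa\max(1,t^2)\ge\kappa$. For a unit vector $v$, put $\mu=E(v\T X\mid Y\in J)$. Dominated convergence gives, as $\varepsilon\to0$,
\begin{equation}\label{eq:exp}
L(\varepsilon v,\varepsilon\mu)=\kappa+\varepsilon^2\{1+\kappa\var(v\T X\mid Y\in J)-\kappa(1+\mu^2)\}+o(\varepsilon^2).
\end{equation}
If $\var(v\T X\mid Y\in J)<1-1/\kappa$, this is less than $\kappa$ for small $\varepsilon$.

\emph{Part 3.} We first show that $\liminf_{x\to\infty}V_d(x)/x=0$. If $V_d(x)\ge\varepsilon x$ for all $x\ge x_0$, then \eqref{eq:mom} gives
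\[
\varepsilon(ER^{m+1}-x_0^{m+1})\le ER^{m+1}/(d+2m).
\]
So $ER^{m+1}\le2x_0^{m+1}$ for all large $m$. This is impossible because $R$ is unbounded.

Choose a large $x$ with $V_d(x)/x$ small. Form a law that gives mass $2d/x$ to a short interval around $x$ and the remaining mass to $(0,\delta)$, and that is proportional to the law of $R$ on each interval. It has a bounded density with respect to the law of $R$. Let $Y$ be binary, with $P(Y=1\mid X)$ a small multiple of this density evaluated at $R$, and let $J=\{1\}$. Then $E(R\mid Y=1)\ge d$, and $E\{V_d(R)\mid Y=1\}$ can be made arbitrarily close to $v_d$. Since $v_d<1-1/\kappa$, we can arrange that
\[
E(X\mid Y=1)=0,\qquad E(UU\T\mid Y=1)\succeq I_d,\qquad\var(W\mid Y=1)<1-1/\kappa.
\]
The first two relations and the bound $(1-s^2)^+\ge1-s^2$ give $L(a,t)\ge\kappa+\|a\|^2$ for $a\in\cS$. The third, with \eqref{eq:exp}, gives $L(\varepsilon b,0)<\kappa$ for small $\varepsilon$.
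\end{proof}

\subsection{Proof of Theorem \ref{th:rate}}

Here write $\theta=(\psi\T,t)\T$ and $X^*=(X\T,-1)\T$. We use the following facts from van der Vaart and Wellner (1996), Lemmas 2.6.15 and 2.6.18 and Theorems 2.6.7 and 2.14.1. A finite-dimensional vector space of functions is a VC-subgraph class. This property is preserved under composition with a fixed monotone function and under multiplication by a fixed function. For a suitably measurable VC-subgraph class with a square integrable envelope, $\sup_f|(E_n-E)f|=O_P(n^{-1/2})$. The classes below are jointly Borel in the observation and a Euclidean parameter, which ensures the measurability required.

Since $\varphi'$ is a difference of two bounded monotone functions, these facts give
\[
\delta_n:=\lambda\sup_\theta\bigl\|(E_n-E)\{\tilde YX^*\varphi'(\tilde Y\theta\T X^*)\}\bigr\|=O_P(n^{-1/2}).
\]
Integration along segments shows that $\theta\mapsto\lambda(E_n-E)\varphi(\tilde Y\theta\T X^*)$ is $\delta_n$-Lipschitz on $\R^{p+1}$. The fourth moment assumption gives $\varepsilon_n:=\|\hat\Sigma-I_p\|=O_P(n^{-1/2})$. Put $\sigma=\dist(\hat\psi,\cS)$ and, when $\sigma>0$, write $\hat\psi=a+\sigma b$.

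\begin{proof}[Proof of part 1]
We have $\hat\psi\T\hat\Sigma\hat\psi\le\lambda\varphi(0)+O_P(n^{-1})$, so $\hat\psi=O_P(1)$. Let $g=\inf_bG_b(\kappa)$. Fix the sample, and choose a pair admissible for $b$ whose value in \eqref{eq:G} is at least $g/2$. Put $\theta'=(a+\sigma A,\hat t-\sigma B)$, and let $E'$ denote expectation over $(A,B)$ alone. Then
\[
E'\|\theta'-\hat\theta\|^2=\sigma^2(1+\alpha+\beta)\le2\sigma^2.
\]
By \eqref{eq:mean} and the bounds above,
\begin{align*}
g\sigma^2/2&\le L(\hat\theta)-E'L(\theta')\\
&\le\{L_n(\hat\theta)-\inf L_n\}+\sqrt2\,\delta_n\sigma+\varepsilon_n(2\sqrt2\,\|\hat\psi\|\sigma+2\sigma^2).
\end{align*}
Thus $\{g/2-o_P(1)\}\sigma^2\le O_P(n^{-1})+O_P(n^{-1/2})\sigma$, and $\sigma=O_P(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of part 2]
The gradient condition gives
\[
2\|\hat\Sigma\hat\psi\|\le\lambda\|\varphi'\|_\infty E_n\|X\|+O_P(n^{-1/2}),
\]
so again $\hat\psi=O_P(1)$. Hence
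\[
\|\nabla L(\hat\theta)\|\le\|\nabla L_n(\hat\theta)\|+\delta_n+2\varepsilon_n\|\hat\psi\|=O_P(n^{-1/2}).
\]
The argument for $\delta_n$, applied to the entries of $\tilde Y^2X^*X^{*\top}\varphi''(\tilde Y\theta\T X^*)$, shows that $\sup_\theta\|\nabla^2L_n-\nabla^2L\|=o_P(1)$. Therefore $\nabla^2L(\hat\theta)\succeq-o_P(1)I$.

Let $g=\inf_bH_b(\kappa)$, and choose $Q\in\mathcal Q_b$ with $\eta(Q)\ge g/2$. Lemma~\ref{lem:diff} applies to $h(y,s)=\lambda\varphi(\tilde ys)+\kappa s^2$. The function \eqref{eq:Lam} is a restriction of $L$ in orthonormal coordinates, and $\tr Q\le1$. So \eqref{eq:diff} gives
\[
\sigma\{g-o_P(1)\}\le\|\nabla L(\hat\theta)\|=O_P(n^{-1/2}).\qedhere
\]
\end{proof}

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Artemiou, A. and Dong, Y. (2016). Sufficient dimension reduction via principal $L_q$ support vector machine. \emph{Electron. J. Stat.} \textbf{10} 783--805.
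\item Chen, Y., Li, Y., Liu, K. and Ruan, F. (2023). A theory of feature learning in kernel models. arXiv:2310.11736.
\item Cook, R. D. (1998). \emph{Regression Graphics}. Wiley, New York.
\item Crandall, M. G., Ishii, H. and Lions, P.-L. (1992). User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} \textbf{27} 1--67.
\item Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2021). Agnostic proper learning of halfspaces under Gaussian marginals. In \emph{Proc. 34th Conference on Learning Theory}.
\item Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. \emph{Ann. Appl. Probab.} \textbf{7} 935--952.
\item Kertz, R. P. and R\"osler, U. (2000). Complete lattices of probability measures with applications to martingale theory. In \emph{Game Theory, Optimal Stopping, Probability and Statistics} 153--177. IMS.
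\item Li, B., Artemiou, A. and Li, L. (2011). Principal support vector machines for linear and nonlinear sufficient dimension reduction. \emph{Ann. Statist.} \textbf{39} 3182--3210.
\item Li, B. and Dong, Y. (2009). Dimension reduction for nonelliptically distributed predictors. \emph{Ann. Statist.} \textbf{37} 1272--1298.
\item Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} \textbf{86} 316--342.
\item Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Ann. Statist.} \textbf{17} 1009--1052.
\item Mangasarian, O. L. and Wild, E. W. (2006). Multisurface proximal support vector machine classification via generalized eigenvalues. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} \textbf{28} 69--74.
\item Mousavi-Hosseini, A., Park, S., Girotti, M., Mitliagkas, I. and Erdogdu, M. A. (2022). Neural networks efficiently learn low-dimensional representations with SGD. arXiv:2209.14863.
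\item Ruan, F., Liu, K. and Jordan, M. (2025). A compositional kernel model for feature learning. arXiv:2509.14158.
\item Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer, New York.
\item Shen, X., Tseng, G. C., Zhang, X. and Wong, W. H. (2003). On $\psi$-learning. \emph{J. Amer. Statist. Assoc.} \textbf{98} 724--734.
\item Shin, J. and Shin, S. J. (2024). A concise overview of principal support vector machines and its generalization. \emph{Commun. Stat. Appl. Methods} \textbf{31} 235--246.
\item Shin, J., Shin, S. J. and Artemiou, A. (2024). The R package psvmSDR: A unified algorithm for sufficient dimension reduction via principal machines. arXiv:2409.01547.
\item Shin, S. J. and Artemiou, A. (2017). Penalized principal logistic regression for sparse sufficient dimension reduction. \emph{Comput. Statist. Data Anal.} \textbf{111} 48--58.
\item Shin, S. J., Wu, Y., Zhang, H. H. and Liu, Y. (2017). Principal weighted support vector machines for sufficient dimension reduction in binary classification. \emph{Biometrika} \textbf{104} 67--81.
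\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} \textbf{36} 423--439.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.
\item Wang, C., Shin, S. J. and Wu, Y. (2018). Principal quantile regression for sufficient dimension reduction with heteroscedasticity. \emph{Electron. J. Stat.} \textbf{12} 2114--2140.
\item Wu, Y. and Liu, Y. (2007). Robust truncated hinge loss support vector machines. \emph{J. Amer. Statist. Assoc.} \textbf{102} 974--983.
\item Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. \emph{J. R. Stat. Soc. Ser. B} \textbf{64} 363--410.
\end{list}
\endgroup

\end{document}
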